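# FROM WHITE NOISE TO OPTIMAL RECOVERY: EXACT ASYMPTOTIC MINIMAX RISK WITH SAMPLED DATA WHEN p < 2

Claude

*Autonomous unpublished manuscript*

*Abstract:* A function in a Besov, Triebel or Sobolev ball of continuous functions, with integrability index $p<2$, is observed at $n$ evenly spread points of $[0,1]^d$ in Gaussian noise of known level $\sigma$. For every sequence $\sigma=o(\sqrt n)$ we express the minimax $L^2$ risk, up to a factor $1+o(1)$, through the white noise risk and the error of noiseless optimal recovery. The least favorable function divides its norm between a diffuse part hidden by the noise and a few spikes hidden between the design points.

For wavelet-normed Triebel balls, and Besov balls with $q\le2$, sampling therefore loses nothing asymptotically above a critical rate, although the discretization error at that rate has the same order as the risk. For Besov balls with $q>2$ it loses nothing only when that error is negligible. For monotone functions and functions of bounded variation on an equispaced grid in $[0,1]$, the white noise risk remains exact until the noiseless risk reaches $(12+8\sqrt3)/27\approx0.958$ of it.

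*Key words and phrases:* Besov spaces, concentration-compactness, minimax estimation, optimal recovery, phase transition, sampled data, white noise model.

## 1. Introduction

Consider the observations

$$y_i=f(t_i)+\sigma z_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here the $t_i$ are fixed points of $[0,1]^d$, the $z_i$ are independent $N(0,1)$, $\sigma>0$ is known, and $f$ lies in the unit ball $\mathcal F$ of a smoothness space $F$. The minimax risk is

$$\tilde M(n,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 .$$

The problem has two classical idealizations. Statistics ignores the gaps between the points and studies the white noise model $Y(dt)=f(t)dt+\epsilon W(dt)$, with $\epsilon=\sigma/\sqrt n$. Let $M(\epsilon,a)$ be its minimax risk over $a\mathcal F$, and put $M(\epsilon)=M(\epsilon,1)$. Optimal recovery ignores the noise. With $Sf=(f(t_i))_{i\le n}$, its minimax squared error is

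$$R_n=\sup_{v\in\mathbb R^n}\operatorname{rad}^2\{f\in\mathcal F:Sf=v\},$$

where rad is the radius of the smallest enclosing $L^2$ ball.

Donoho and Johnstone (1999) justified the first idealization for $d=1$ and fixed $\sigma$. They proved $\tilde M\ge(1+o(1))M$, and the reverse inequality for the risks of coordinatewise wavelet estimators. Together these give $\tilde M\sim M$ over Besov balls with $p\le q$. Their argument makes the discretization error negligible. It does not say how many samples are really needed for the white noise answer to be right, or what the answer becomes with fewer. We treat both questions for $p<2$, the spatially inhomogeneous range in which nonlinear estimators are needed.

We assume throughout that $n\to\infty$, $\epsilon\to0$, and the design is evenly spread. The last condition means that, for a fixed $C_0$, the cube has a partition into sets $E_i$ of volume $1/n$ with

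$$\sup_{x\in E_i}|x-t_i|\le C_0n^{-1/d},\qquad |t_i-t_{i'}|\ge n^{-1/d}/C_0\quad(i\ne i'). \tag{1.2}$$

The space $F$ is one of the following, with $1\le q\le\infty$ and the norms of Section 2.1.

| Space | Range | Index $\kappa$ |
|---|---|---|
| Besov $B^\alpha_{p,q}$, wavelet norm | $1\le p<2$; $\alpha>d/p$, or $\alpha=d/p$ and $q=1$ | $q$ |
| Triebel $F^\alpha_{p,q}$, wavelet norm | $1\le p<2$; $\alpha>d/p$ | $p$ |
| Sobolev $W^\alpha_p$, derivative norm | $1<p<2$; integer $\alpha>d/p$ | $p$ |

With $r=2\alpha/(2\alpha+d)$ and $\alpha'=\alpha+d/2-d/p$, the orders of the two idealized risks are

$$M(\epsilon)\asymp\epsilon^{2r},\qquad R_n\asymp n^{-2\alpha'/d}. \tag{1.3}$$

For $a,b\ge0$ write $a\oplus b=(a^\kappa+b^\kappa)^{1/\kappa}$, read as $\max(a,b)$ if $\kappa=\infty$. Our main result is that, however $\sigma$ varies with $n$,

$$\tilde M(n,\sigma)\sim M^*(n,\sigma):=\sup_{a\oplus b\le1}\{M(\epsilon,a)+b^2R_n\}. \tag{1.4}$$

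### 1.1. Lower bounds

**Theorem 1.1.** *Let $F$ be a space in the table and assume (1.2). As $n\to\infty$ and $\sigma/\sqrt n\to0$,*
$$\tilde M(n,\sigma)\ge(1+o(1))\,M^*(n,\sigma).$$

Nature can spend norm $a$ on many small features at the scale where signal and noise balance. It can spend norm $b$ on a bounded number of spikes at the scale of the design. The two errors then add.

### 1.2. Upper bounds

**Theorem 1.2.** *Under the same assumptions,*
$$\tilde M(n,\sigma)\le(1+o(1))\,M^*(n,\sigma).$$

The estimator has to learn how the norm was divided, although the spikes may leave no trace in the data. It does so by measuring its own loss on the diffuse part. A large loss certifies that much of the norm was spent there, and this limits the size of the spikes. The estimator depends on $\mathcal F$ and $\sigma$, and we make no claim about its computational cost.

### 1.3. Implications

First, *the design enters only through $R_n$.* Among designs obeying (1.2), one that is best without noise is asymptotically best at all the noise levels considered.

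Second, *there can be a Nyquist rate.* Fix the total precision $\epsilon^{-2}$ and vary the number $n$ of distinct sites, as in an experiment with replicates. The two risks in (1.3) are comparable when

$$n\asymp\epsilon^{-2\gamma},\qquad \gamma=\frac{d}{2\alpha+d}\cdot\frac{\alpha}{\alpha'}<1.$$

For $d=1$ this is the exponent in equation (1.23) of Donoho and Johnstone (1999), whose cutoff scale has to exceed it by a positive margin.

**Corollary 1.3.** *Let $F$ be a Besov or Triebel space in the table, under the assumptions of Theorem 1.1.*

(a) *If $\kappa\le2$, there is a finite $C_1$ such that $\tilde M(n,\sigma)\sim M(\epsilon)$ whenever $n\ge C_1\epsilon^{-2\gamma}$.*

(b) *If $\kappa>2$, then $\tilde M(n,\sigma)\sim M(\epsilon)$ if and only if $n\epsilon^{2\gamma}\to\infty$. If $\kappa=\infty$, then $\tilde M(n,\sigma)\sim M(\epsilon)+R_n$.*

In case (a), discretization costs nothing asymptotically even when $R_n$ is a fixed positive fraction of the risk.

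Third, *in one dimension the transition is explicit.*

**Theorem 1.4.** *Let $d=1$, $n\to\infty$ and $\epsilon\to0$. Let $\mathcal F$ be a Sobolev ball from the table, with (1.2) in force. Alternatively, let $t_i=i/n$ and $\alpha=p=1$, and let $\mathcal F$ be the set of functions with $f(0)=0$ and total variation at most $1$, or the set of its nondecreasing members. Then $M(\epsilon)/\epsilon^{2r}$ has a finite positive limit, and*

$$\tilde M(n,\sigma)\sim M(\epsilon)\,\Psi\!\Big(\frac{R_n}{M(\epsilon)}\Big),\qquad \Psi(x)=\max_{0\le b\le1}\Big\{(1-b^p)^{\frac{2}{p(2\alpha+1)}}+xb^2\Big\}.$$

*There is $x_*\in(0,1)$ such that $\tilde M\sim M$ if and only if $\limsup R_n/M(\epsilon)\le x_*$. For the total variation and monotone classes,*

$$R_n=\frac1{4n},\qquad x_*=\frac{12+8\sqrt3}{27}.$$

For these last two classes, the maximizing $b$ jumps at $x_*$ from $0$ to $(9-3\sqrt3)/4\approx0.951$. About 95% of the variation moves abruptly into a single jump.

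### 1.4. Extraction of spikes, and earlier work

Both bounds rest on Theorem 2.5. It shows that functions with nearly equal samples differ mainly through a few spikes. These spikes can be cut out and adjusted to have exactly equal samples, and their norm combines with that of the diffuse part according to $\oplus$. The condition $p<2$ makes the discretization error concentrate, and it separates the two scales. We make no claim for $p\ge2$.

At a fixed noise level, exact constants were transferred from white noise to regression by Nussbaum (1985) and Donoho and Johnstone (1999); see also Brown and Low (1996). For the noiseless problem, see Micchelli and Rivlin (1977) and Novak and Triebel (2006). The closest work is that of DeVore, Nowak, Parhi, Petrova and Siegel (2025), who find the joint dependence of the minimax rate on $n$ and $\sigma$ over Besov balls. For our loss their rate is $M+R_n$, up to constants. A rate cannot distinguish $M+R_n$ from $\max(M,R_n)$, so it does not detect the role of $q$ or the transition. A critical sampling rate of a different kind arises in the compression of stationary Gaussian processes (Kipnis, Eldar and Goldsmith (2018)).

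Several tools are borrowed. The splitting of norms follows the ideas of Brezis and Lieb (1983), Lions (1985) and Jaffard (1999). Control of empirical coefficients in the norm of $F$, and the addition of noise to them, come from Donoho and Johnstone (1999). Lemma 4.1 adapts the blowing-up method of information theory, in the smoothing form of Liu, van Handel and Verdú (2020). It combines this with loss estimation by sample splitting, as in Robins and van der Vaart (2006).

### 1.5. Contents

Section 2 sets out the norms and tools. Sections 3 and 4 prove the lower and upper bounds. Section 5 proves the lemmas, and Section 6 the extraction theorem. Section 7 proves Corollary 1.3 and Theorem 1.4.

## 2. Sequence Space

Constants $c$ may change from line to line. They do not depend on $n$, $\epsilon$, or the auxiliary parameters $k,K,L,\delta,\xi,\tau$. Terms written $o(\cdot)$ or $O(\cdot)$ may depend on the auxiliary parameters.

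### 2.1. Balls in sequence space

Let $(\psi_I)$ be an orthonormal basis of compactly supported $C^1$ wavelets on the cube, obtained by tensor products from Cohen, Daubechies and Vial (1993). Each index $I$ has a level $j(I)$ and a dyadic cube $Q_I$ of side $2^{-j(I)}$, with center $x_I$. Let $V_j$ be the span of the levels up to $j$, and $P_j$ the orthogonal projection on it.

Only large $j$ will matter. For these, $V_j$ contains the constants and has an orthonormal basis of scaling functions. Wavelets and scaling functions at level $j$ are bounded by $c2^{jd/2}$ and have gradients bounded by $c2^{j+jd/2}$. Their supports have diameter at most $c2^{-j}$ and bounded overlap. Consequently the $P_j$ are uniformly bounded on $L^p$.

Put $\theta_I=\langle f,\psi_I\rangle$ and $\beta_j=2^{j\alpha'}(\sum_{j(I)=j}|\theta_I|^p)^{1/p}$. The three norms are as follows.

- The Besov norm is $\|(\beta_j)\|_{\ell^q}$.
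- The Triebel norm is $\|\Sigma_f\|_p$, where $\Sigma_f=\big(\sum_I(2^{j(I)(\alpha+d/2)}|\theta_I|1_{Q_I})^q\big)^{1/q}$.
- The Sobolev norm is $\big(\sum_{|\nu|=\alpha}\|D^\nu f\|_p^p+\|\pi f\|_2^p\big)^{1/p}$, where $\pi$ projects orthogonally on the polynomials of degree less than $\alpha$.

In the Sobolev case we take wavelets with enough smoothness and vanishing moments. We then use the standard fact that this norm is equivalent to the Triebel norm with $q=2$; compare Triebel (2008).

In all cases

$$c^{-1}\sup_j\beta_j\le\|f\|_F\le c\sum_j\beta_j , \tag{2.1}$$

and the Bernstein inequalities hold:

$$\|g\|_F\le c2^{j\alpha}\|g\|_p,\qquad \|g\|_2\le c2^{j(\alpha-\alpha')}\|g\|_p\qquad(g\in V_j). \tag{2.2}$$

### 2.2. Sampling operators

For $y\in\mathbb R^n$ let $|y|_s=(n^{-1}\sum|y_i|^s)^{1/s}$. Given a level $J$, put

$$\rho=2^{-J\alpha'},\qquad [g]=\Big(2^{-Jd}\sum_Q\sup_Q|g|^p\Big)^{1/p},$$

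the sum running over the closed dyadic cubes of level $J$.

**Lemma 2.1.** *There is a level $J$ with $2^J\asymp n^{1/d}$ such that the following hold for $j\le J$ and $f\in\mathcal F$.*

(a) *For bounded $g$, we have $\|g\|_p+|Sg|_p\le c[g]$ and $\|g\|_2\le2^{J(\alpha-\alpha')}[g]$. Also $\big[\sum_{j(I)>j}|\theta_I\psi_I|\big]\le c2^{-j\alpha}$.*

(b) *For $g\in V_j$, we have $|Sg|_2\le(1+2^{j-J})\|g\|_2$. There is a linear map $T_j:\mathbb R^n\to V_j$ with $T_jSg=g$ on $V_j$ and*
$$\|T_jy\|_2\le(1+2^{j-J})|y|_2,\qquad [f-T_jSf]\le c2^{-j\alpha}.$$

(c) *There is a linear map $H$ with $SHy=y$, $\|Hy\|_F\le c2^{J\alpha}|y|_p$ and $\|Hy\|_2\le c\rho2^{J\alpha}|y|_p$.*

(d) $R_n\asymp\rho^2$.

Write $Au=u-T_JSu$. Since $A$ vanishes on $V_J$, every $u\in2\mathcal F+V_J$ satisfies

$$[Au]\le c2^{-J\alpha},\qquad \|u-Au\|_2\le2|Su|_2,\qquad\|u\|_2\le c\rho+2|Su|_2. \tag{2.3}$$

### 2.3. Estimation in sequence space

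For a bounded subset $\Theta$ of a separable Hilbert space, let $M(\epsilon,\Theta)$ be the minimax risk from $\theta+\epsilon Z$, where $Z$ is white noise. By the minimax theorem it is the supremum of the Bayes risks of finitely supported priors (Le Cam (1986)). In the space $(\mathbb R^n,|\cdot|_2)$, the data (1.1) are $Sf+\epsilon Z$.

Suppose $\Theta$ is convex and contains $0$. The risk increases with the set and with the noise level. Rescaling therefore gives, for $\lambda\ge1$,

$$M(\lambda\epsilon,\Theta)\le\lambda^2M(\epsilon,\Theta),\qquad M(\epsilon,\lambda\Theta)\le\lambda^2M(\epsilon,\Theta). \tag{2.4}$$

The same holds for sampled data. By (1.3), $M(\epsilon,a)=a^2M(\epsilon/a)\le ca^{2(1-r)}\epsilon^{2r}$. As $2(1-r)<1$, (2.4) then yields

$$M(\epsilon,a+\delta)-M(\epsilon,a)\le c\delta^{2(1-r)}\epsilon^{2r}. \tag{2.5}$$

Write $\mathsf I$ for mutual information and $B(X|Y)=E\|X-E(X|Y)\|^2$. Let $\operatorname{Cap}(\epsilon,\Theta)$ be the supremum of $\mathsf I(X;X+\epsilon Z)$ over $X$ taking finitely many values in $\Theta$.

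**Lemma 2.2.** (a) *We have $M(\epsilon,\Theta)\le2\epsilon^2\operatorname{Cap}(\epsilon,\Theta)$. A linear map of norm at most $\lambda$, where $\lambda\ge1$, multiplies capacity by at most $\lambda^2$. The capacity of $\Theta+\Theta'$ is at most twice the sum of the two capacities.*

(b) *If $X$ takes finitely many values, $Z$ is independent of $(X,U)$, and $\delta>0$, then*
$$B(X\,|\,X+\epsilon Z,U)\ge B\big(X\,|\,X+\epsilon(1+\delta)^{-1/2}Z\big)-2\epsilon^2\mathsf I(X;U)/\delta .$$

(c) *Let $\Theta$ be convex and contain $0$. Let $\Theta_1,\Theta_2$ be its projections on a subspace and its orthogonal complement, and put $\Delta=2\epsilon^2\operatorname{Cap}(\epsilon,\Theta_2)$. Then*
$$\frac{M(\epsilon,\Theta_1)}{1+\delta}-\frac\Delta\delta\le M(\epsilon,\Theta)\le M(\epsilon,\Theta_1)+\Delta .$$

(d) *Suppose the coordinates in an orthonormal basis fall into blocks of sizes $D_l$, on which the elements of $\Theta$ have $\ell^p$ norms at most $b_l$. For any $\lambda_l\in(0,1/2]$,*
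$$\operatorname{Cap}(\epsilon,\Theta)\le\sum_l\{2D_l\lambda_l+4(b_l/\epsilon)^p\log(1/\lambda_l)\}.$$

Choose the level $j_*$ with $2^{-j_*(\alpha+d/2)}\asymp\epsilon$, and put $N=2^{j_*d}$. Then $M(\epsilon)\asymp N\epsilon^2$. It suffices to prove Theorems 1.1 and 1.2 when

$$R_n=O(N\epsilon^2). \tag{2.6}$$

Indeed, along a subsequence on which $R_n/M(\epsilon)\to\infty$, we have $M^*\sim R_n\le\tilde M$. Raising the noise until $\epsilon^{2r}=\delta R_n$ puts us in case (2.6), and shows that $\tilde M\le(1+c\delta+o(1))R_n$.

We assume (2.6) through Section 6. Because $\alpha'<\alpha$, it implies $J-j_*\to\infty$.

For a fixed large $K$, set $j_0=j_*+K$ and

$$f^\flat=P_{j_0}f,\qquad f^\sharp=f-f^\flat .$$

Let $\mathcal F^\flat$ and $\mathcal F^\sharp$ be the corresponding images of $\mathcal F$. For $w\in V_{j_0}$, put $\|w\|_\flat=\inf\{\|f\|_F:f^\flat=w\}$. For the two wavelet norms this equals $\|w\|_F$.

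**Lemma 2.3.** *There are numbers $\omega_K\to0$ such that*
$$\operatorname{Cap}(\epsilon,\mathcal F^\sharp)\le\omega_KN,\qquad\operatorname{Cap}(\epsilon,S\mathcal F^\sharp)\le(\omega_K+o(1))N,$$
$$|M(\epsilon,a\mathcal F^\flat)-M(\epsilon,a)|\le c\sqrt{\omega_K}\,N\epsilon^2\qquad(0\le a\le3).$$

### 2.4. Functions with nearly equal samples

For $g_1,\dots,g_k$ with mean $\bar g$, let $\operatorname{sd}^2(g_i)=k^{-1}\sum\|g_i-\bar g\|_2^2$. This is at most the squared radius of any set containing the $g_i$.

**Lemma 2.4.** *A nonempty bounded set $\mathcal G\subset L^2$ contains points $g_1,\dots,g_k$, repetitions allowed, with $\operatorname{sd}^2(g_i)\ge(1-2/k)\operatorname{rad}^2\mathcal G$.*

**Theorem 2.5.** *Given $k$ and $\delta>0$, there is $\tau\in(0,1)$, independent of $K$, such that the following holds once $J-j_0$ is large enough. Let $f_1,\dots,f_k\in\mathcal F$, and let $g_i\in f_i+V_{j_0}$ satisfy $|S(g_i-g_1)|_2\le2\tau\rho$. Then there are $v_1,\dots,v_k$ with $Sv_1=\dots=Sv_k$ such that:*

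(a) $\|(v_i-v_1)-(g_i-g_1)\|_2\le\delta\rho$ *for all $i$;*

(b) $\|f_i^\flat\|_\flat\oplus\|v_i\|_F\le1+\delta$ *for all $i$;*

(c) *for each $w\in\mathcal F^\flat$ there is $u$ with $u^\flat=w$ and $\|au+bv_i\|_F\le1+\delta$ for all $i$ and all $a\oplus b\le1$.*

## 3. The Two Errors Can Be Made to Add

We prove Theorem 1.1. Fix a small $\delta$ and an integer $k\ge1/\delta$. By Lemma 2.4 there are $f_1,\dots,f_k\in\mathcal F$ with equal samples and $\operatorname{sd}^2(f_i)\ge(1-3\delta)R_n$. Apply Theorem 2.5 with $g_i=f_i$. Part (a) gives $\operatorname{sd}^2(v_i)\ge(1-c\delta)R_n$.

Let $a\oplus b\le1$, and put $\epsilon_1^2=\epsilon^2(1-2\delta)/(1+\delta)$. Choose a random $w$ with finitely many values in $\mathcal F^\flat$ such that $X=aw$ satisfies

$$B(X|X+\epsilon_1Z)\ge M(\epsilon_1,a\mathcal F^\flat)-\epsilon^2.$$

Lift $w$ to $u$ by part (c) of Theorem 2.5. Let $\iota$ be uniform on $\{1,\dots,k\}$ and independent of $w$. Our prior is

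$$f=au+bv_\iota\in(1+\delta)\mathcal F .$$

The $v_i$ have equal samples, so $\iota$ is independent of $(u,y)$. Hence

$$B(f|y)=B(au|y)+b^2\operatorname{sd}^2(v_i)\ge B(X|y)+(1-c\delta)b^2R_n. \tag{3.1}$$

Apart from the known vector $bSv_1$, the data are the sum of

$$y'=SX+\sigma\sqrt{1-\delta}\,z'\qquad\text{and}\qquad U=aSu^\sharp+\sigma\sqrt\delta\,z'',$$

where $z'$ and $z''$ are independent standard Gaussian vectors. Revealing both terms can only lower the Bayes risk.

Taking $(a,b)=(1,0)$ in part (c) shows that $u\in(1+\delta)\mathcal F$. So Lemmas 2.2(a) and 2.3 give $\mathsf I(X;U)\le c(\omega_K+o(1))N/\delta$. The operator $S$ has norm at most $1+o(1)$ on $V_{j_0}$. For large $n$ we can therefore simulate $y'$ from $X+\epsilon\sqrt{1-2\delta}\,Z$, by applying $S$ and adding Gaussian noise. Lemma 2.2(b), followed by (2.4) and Lemma 2.3, now gives

$$B(X|y)\ge M(\epsilon,a)-c\big(\delta+\sqrt{\omega_K}+\omega_K/\delta^2+o(1)\big)N\epsilon^2. \tag{3.2}$$

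By (2.4), $(1+\delta)^2\tilde M\ge B(f|y)$. The bounds (3.1) and (3.2) are uniform in $(a,b)$. Take the supremum, and let $n\to\infty$, then $K\to\infty$, then $\delta\to0$. This proves Theorem 1.1.

## 4. The Norm Cannot Be Spent Twice

### 4.1. A certificate and a stability bound

The first lemma provides an estimate together with a lower confidence bound for the norm. The loss is essentially no more than the minimax risk at that lower bound.

**Lemma 4.1.** *Fix $K$ and $\delta\in(0,1)$. Let $Y=w+\epsilon'Z$ in $V_{j_0}$, where $\epsilon'\sim\epsilon$. There are randomized statistics $\hat w\in V_{j_0}$ and $\hat a$, the second taking finitely many values, with these properties uniformly in $\|w\|_\flat\le2$. First, $E\|\hat w-w\|_2^4=O(N^2\epsilon^4)$. Second, with probability tending to one,*

$$\hat a\le(\|w\|_\flat-\delta)_+,\qquad \|\hat w-w\|_2^2\le M(\epsilon,\hat a)+c\big(\delta^{2(1-r)}+\sqrt{\omega_K}\big)N\epsilon^2. \tag{4.1}$$

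The second lemma turns such a bound into a smaller recovery error. For $a\in[0,1]$, let $b(a)$ be the largest $b$ with $a\oplus b\le1$. Define

$$\mathcal G(a,g_0)=\{f^\sharp:\ f\in\mathcal F,\ \|f^\flat\|_\flat\ge a,\ |S(f^\sharp-g_0)|_2\le\tau\rho\}.$$

**Lemma 4.2.** *Given $\delta>0$, there is $\tau\in(0,1)$, independent of $K$, such that for large $n$ every nonempty $\mathcal G(a,g_0)$ satisfies*
$$\operatorname{rad}^2\mathcal G(a,g_0)\le(b(a)^2+\delta)R_n.$$

### 4.2. The construction

Fix $\delta$, take $\tau$ from Lemma 4.2, and fix $K$. For $j_0\le j\le J$ and $f\in\mathcal F$, Lemma 2.1 and (2.2) give

$$\|(f-T_jSf)^\flat\|_F\le c2^{-(j-j_0)\alpha},\qquad \|(f-T_jSf)^\flat\|_2\le c\rho\,2^{(J-j)\alpha-(J-j_0)(\alpha-\alpha')}. \tag{4.2}$$

Choose $j_2$ so that $J-j_2\to\infty$, slowly enough that at $j=j_2$ these bounds are $o(1)$ and $o(\rho)$ respectively.

1. *Empirical coefficients.* Form $(T_{j_2}y)^\flat$. Its mean is $w=(T_{j_2}Sf)^\flat$, and its covariance is at most $(1+o(1))\epsilon^2$ times the identity. Add independent Gaussian noise to obtain $w+\epsilon'Z$ with $\epsilon'\sim\epsilon$.

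2. *Certification.* Compute $\hat w$ and $\hat a$ by Lemma 4.1.

3. *Pilot estimate.* Let $\Gamma$ project $\mathbb R^n$ on the orthogonal complement of $SV_{j_0}$. By Lemmas 2.2(a) and 2.3, we can estimate $\Gamma Sf^\sharp$ from $\Gamma y$ with risk at most $(2\omega_K+o(1))N\epsilon^2$. Choose $\hat g_0\in\mathcal F^\sharp$ so that $\Gamma S\hat g_0$ minimizes the distance to this estimate, to within $\epsilon$. A countable set of choices suffices, which makes the next step measurable.

4. *Recovery.* Let $\hat g$ be the center of the smallest ball containing $\mathcal G(\hat a,\hat g_0)$. If this set is empty, let $\hat g=\hat g_0$.

5. *Synthesis.* Put $\hat f=\hat w+\hat g$.

### 4.3. Risk of the estimator

We first show that the pilot has accurate samples. Let $u=\hat g_0-f^\sharp$, and write $Su=Sw'+\Gamma Su$ with $w'\in V_{j_0}$. Applying $P_{j_0}T_J$ and using $u^\flat=0$ gives

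$$w'=-(Au)^\flat-(T_J\Gamma Su)^\flat.$$

By (4.2) with $j=J$, the first term has norm $o(\rho)$. So $|Su|_2\le c|\Gamma Su|_2+o(\rho)$, and

$$E|S(\hat g_0-f^\sharp)|_2^2\le(c\omega_K+o(1))N\epsilon^2. \tag{4.3}$$

The center of the smallest enclosing ball lies in the closed convex hull of the set. Hence $\hat g$ is orthogonal to $V_{j_0}$, and by (2.3) it lies within $c\rho$ of $\hat g_0$. It follows that, for all data,

$$\|\hat f-f\|_2^2=\|\hat w-f^\flat\|_2^2+\|\hat g-f^\sharp\|_2^2,\qquad \|\hat g-f^\sharp\|_2\le c\rho+2|S(\hat g_0-f^\sharp)|_2. \tag{4.4}$$

Let $\mathcal E_1$ be the event (4.1). By (4.2), $\|w-f^\flat\|_\flat=o(1)$ and $\|w-f^\flat\|_2=o(\rho)$. So for large $n$, on $\mathcal E_1$, we have $\hat a\le\|f^\flat\|_\flat\le1$, and the loss bound in (4.1) holds with $f^\flat$ in place of $w$. By the fourth moment bound, the complement of $\mathcal E_1$ contributes $o(N\epsilon^2)$ to $E\|\hat w-f^\flat\|_2^2$.

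Passing to subsequences leaves two cases.

If $R_n=o(N\epsilon^2)$, then (4.3) and (4.4) bound the risk by

$$M(\epsilon)+c\big(\delta^{2(1-r)}+\sqrt{\omega_K}+o(1)\big)N\epsilon^2.$$

If $R_n\asymp N\epsilon^2$, let $\mathcal E_2=\{|S(\hat g_0-f^\sharp)|_2\le\tau\rho\}$. By (4.3), its complement has probability at most $c\omega_K/\tau^2+o(1)$. On $\mathcal E_1\cap\mathcal E_2$, the true $f^\sharp$ belongs to $\mathcal G(\hat a,\hat g_0)$. By Lemma 4.2 the loss there is at most

$$M(\epsilon,\hat a)+b(\hat a)^2R_n+c\big(\delta^{2(1-r)}+\sqrt{\omega_K}\big)N\epsilon^2,$$

and the first two terms sum to at most $M^*$. Using (4.3) and (4.4) off this event, we obtain

$$E\|\hat f-f\|_2^2\le M^*+c\big(\delta^{2(1-r)}+\sqrt{\omega_K}+\omega_K/\tau^2+o(1)\big)N\epsilon^2.$$

Both bounds are uniform over $\mathcal F$. Averaging over the auxiliary randomization does not increase the risk. Let $n\to\infty$, then $K\to\infty$, then $\delta\to0$. This proves Theorem 1.2.

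## 5. Proofs of Lemmas

### 5.1. Proof of Lemma 2.1

(a) By (1.2), each cube of level $J$ contains a bounded number of design points. The first two inequalities follow from this and from $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$.

By bounded overlap, level $l$ contributes to the last quantity at most $c2^{-l\alpha}\beta_l$ if $l\le J$. If $l>J$, it contributes at most $c2^{-J\alpha}2^{-(l-J)(\alpha-d/p)}\beta_l$. Sum over $l>j$, using (2.1) when $\alpha>d/p$ and $\sum\beta_l\le1$ when $\alpha=d/p$. This also shows that the wavelet series converges uniformly. The same calculation with scaling functions gives $[g]\le c\|g\|_p$ on $V_J$.

(b) Put $\bar y=\sum y_i1_{E_i}$, so that $\|\bar y\|_s=|y|_s$. Expanding $g\in V_j$ in scaling functions and using their gradient bounds gives

$$\|\overline{Sg}-g\|_s\le c2^jn^{-1/d}\|g\|_s,\qquad s=p,2,\quad 2^j\le n^{1/d}.$$

Choose $J$ as large as possible so that this factor, even after multiplication by the norm of $P_j$, is at most $2^{j-J-1}$. The bound on $|Sg|_2$ follows.

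The operator $Gg=P_j\overline{Sg}$ on $V_j$ then has an inverse of norm at most $1+2^{j-J}$, in both $L^p$ and $L^2$. Set $T_jy=G^{-1}P_j\bar y$. With $f'=f-P_jf$ we have $f-T_jSf=f'-T_jSf'$. Moreover $[T_jSf']\le c|Sf'|_p\le c[f']\le c2^{-j\alpha}$.

(c) Take a level $J'=J+O(1)$ at which supports have diameter less than $n^{-1/d}/(2C_0)$. Since $V_{J'}$ contains the constants, each $t_i$ has a scaling function $\phi^{(i)}$ of that level with $|\phi^{(i)}(t_i)|\ge2^{J'd/2}/c$. These functions have disjoint supports. Put $Hy=\sum y_i\phi^{(i)}/\phi^{(i)}(t_i)$. Then $\|Hy\|_p\le c|y|_p$, and (2.2) applies.

(d) Recovery by $T_J$ gives $R_n\le c\rho^2$. By (1.2), some wavelet $\psi$ of level $J+O(1)$ vanishes on the design. The pair $\pm\psi/\|\psi\|_F$ gives $R_n\ge\rho^2/c$.

### 5.2. Proof of Lemma 2.2

Let $Y_s=X+s^{-1/2}Z$. Guo, Shamai and Verdú (2005) proved that

$$\frac{d}{ds}\mathsf I(X;Y_s)=\tfrac12B(X|Y_s).$$

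The right side is nonincreasing in $s$. Hence $\frac s2B(X|Y_s)\le\mathsf I(X;Y_s)$, and $\mathsf I(X;Y_{\lambda^2s})\le\lambda^2\mathsf I(X;Y_s)$ for $\lambda\ge1$.

An observation of a linear image can be simulated from an observation of $X$ at level $\epsilon/\lambda$. An observation of a sum can be formed from observations of its two terms at level $\epsilon/\sqrt2$. This proves (a).

For (b), put $s=\epsilon^{-2}$ and $s'=(1+\delta)s$. The chain rule gives $\mathsf I(X;Y_{s'})\le\mathsf I(X;U)+\mathsf I(X;Y_{s'}|U)$. Since $U$ and $Y_s$ are independent given $X$, it also gives $\mathsf I(X;Y_s)\ge\mathsf I(X;Y_s|U)$. Therefore

$$\tfrac{\delta s}2B(X|Y_{s'})\le\mathsf I(X;Y_{s'})-\mathsf I(X;Y_s)\le\mathsf I(X;U)+\tfrac{\delta s}2B(X|Y_s,U).$$

For the upper bound in (c), estimate the two components separately and use (a). For the lower bound, lift a prior from $\Theta_1$ to $\Theta$. Then apply (b), with $U$ the second component of the data, and use (2.4).

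For (d), mutual information is at most the largest Kullback–Leibler divergence from any fixed law. Use a product law whose factors, in units of $\epsilon$, are $(1-\lambda)N(0,1)+\lambda\,\mathrm{Laplace}$. The divergence of $N(\theta,1)$ from such a factor is at most

$$\min\{\theta^2/2+2\lambda,\ \log(1/\lambda)+|\theta|+1\}\le2\lambda+4|\theta|^p\log(1/\lambda).$$

Summing over coordinates finishes the proof.

### 5.3. Proof of Lemma 2.3

Apply Lemma 2.2(d) to the levels $j_*+l$, $l>K$. Here $D_l\le cN2^{ld}$ and, by (2.1), $(b_l/\epsilon)^p\le cN2^{-l\alpha'p}$. Taking $\lambda_l=2^{-2ld}$ gives the first claim, with

$$\omega_K=c\sum_{l>K}(2^{-ld}+l2^{-l\alpha'p}).$$

The case $K=0$ also confirms $M(\epsilon)\le cN\epsilon^2$. The reverse order follows because $\mathcal F$ contains a cube of side $\epsilon/c$ in $N$ coordinates.

Next write $Sf^\sharp=SP_Jf^\sharp+S(f-P_Jf)$. The map $SP_J$ has norm at most 2, so the first term is covered by Lemma 2.2(a), after enlarging $\omega_K$. In orthonormal coordinates for $|\cdot|_2$, the second term has $\ell^p$ norm at most $c\rho$.

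If $\rho\le\epsilon$, its capacity is at most $c\rho^2/\epsilon^2=O(1)$. Otherwise $\log n=O(\log N)$. Then Lemma 2.2(d) with $\lambda=1/n$, together with (2.6), bounds its capacity by $O(N^{p/2}\log N)=o(N)$.

The last claim is Lemma 2.2(c) with $\delta=\sqrt{\omega_K}$.

### 5.4. Proof of Lemma 2.4

For a finite set, the minimax theorem identifies $\operatorname{rad}^2$ with the largest variance of a distribution on the set. By weak compactness of balls, $\operatorname{rad}\mathcal G$ is the supremum of the radii of its finite subsets. Finally, $k$ independent draws from a distribution of variance $v$ have $E\operatorname{sd}^2=(1-1/k)v$. This last step is Maurey's sampling argument.

### 5.5. Proof of Lemma 4.1

By adding and subtracting auxiliary noise, split $Y$ into independent observations

$$Y'=w+\epsilon'\sqrt{1+\delta}\,Z',\qquad Y''=w+\epsilon'\sqrt{1+1/\delta}\,Z''.$$

Let $a$ range over the positive multiples of $\delta$ up to 3. By (2.4) and Lemma 2.3, there is an estimator $\hat w_a$ for noise level $\epsilon'\sqrt{1+2\delta}$ whose risk on $a\mathcal F^\flat$ is at most

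$$m(a)=M(\epsilon,a)+c(\delta+\sqrt{\omega_K})N\epsilon^2.$$

Apply each $\hat w_a$ to $\lceil\log N\rceil$ vectors $Y'+\epsilon'\sqrt\delta Z^{(l)}$, where the $Z^{(l)}$ are independent. Call the results *candidates*.

Let $a_0$ be the least grid value exceeding $\|w\|_\flat$. We claim that, with probability tending to one, some candidate has loss at most $(1+\delta)m(a_0)$.

Let $\varphi(Z')$ be the conditional probability, given $Z'$, that a single application of $\hat w_{a_0}$ achieves this. Markov's inequality gives $E\varphi\ge\delta/2$, so $P(\varphi\ge\delta/4)\ge\delta/4$. The number $\varphi(x)$ is the probability of a fixed set under $N(x\sqrt{(1+\delta)/\delta},\mathrm{Id})$.

Unless $\varphi\equiv1$, the Neyman–Pearson lemma shows that $\Phi^{-1}\circ\varphi$ is Lipschitz with constant $\sqrt{(1+\delta)/\delta}$, where $\Phi$ is the normal distribution function. Gaussian concentration then gives $P(\varphi<t)\to0$ as $t\to0$, uniformly in $w$ and in the dimension. All trials fail with probability at most $P(\varphi<t)+(1-t)^{\log N}$. The claim follows.

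Now project every candidate on the ball of radius $\epsilon'\sqrt{1+\delta}(\sqrt D+\sqrt N)$ about $Y'$, where $D=\dim V_{j_0}=O(N)$. With probability tending to one this ball contains $w$, and then no loss increases. The projection also ensures the fourth moment bound for any selected candidate.

Given a projected candidate $u$, the statistic

$$\hat L(u)=\|Y''-u\|_2^2-D\epsilon'^2(1+1/\delta)$$

is unbiased for its loss, with mean squared error $O(N\epsilon^4)$. There are $O(\log N)$ candidates. By Chebyshev's inequality, with probability tending to one all their losses are estimated to within $\delta N\epsilon^2$.

Let $\hat w$ minimize $\hat L$. Let $a^*$ be the least grid value with $\hat L(\hat w)\le(1+\delta)m(a^*)+\delta N\epsilon^2$, or the largest grid value if there is none. Put $\hat a=(a^*-2\delta)_+$. On the events above,

$$a^*\le a_0\le\|w\|_\flat+\delta,\qquad\|\hat w-w\|_2^2\le(1+\delta)m(a^*)+2\delta N\epsilon^2.$$

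With (2.5), this gives (4.1).

### 5.6. Proof of Lemma 4.2

Choose $k$ points $g_i=f_i^\sharp$ of $\mathcal G(a,g_0)$ by Lemma 2.4. Apply Theorem 2.5 with accuracy $\delta'$, and take its $\tau$.

Since $\|f_i^\flat\|_\flat\ge a$, part (b) gives $\|v_i\|_F\le b(a)+\delta''$. Here $\delta''=((1+\delta')^\kappa-1)^{1/\kappa}$, or $\delta''=\delta'$ if $\kappa=\infty$. The $v_i$ have equal samples, so $\operatorname{sd}(v_i)\le(b(a)+\delta'')\sqrt{R_n}$. By part (a),

$$(1-2/k)^{1/2}\operatorname{rad}\mathcal G(a,g_0)\le(b(a)+\delta'')\sqrt{R_n}+\delta'\rho .$$

Take $k$ large and $\delta'$ small.

## 6. Extraction of Spikes

We prove Theorem 2.5. It is enough to obtain its conclusions with $c\delta$ in place of $\delta$.

### 6.1. Locating the spikes

Put $u_i=g_i-g_1$, and choose $\xi$ with $\xi^{1-p/2}=\delta$. Let $\Omega_0$ be the union of the cubes of level $J$ on which some $|Au_i|$ exceeds $\xi2^{-J(\alpha-d/p)}$ somewhere. By (2.3) there are at most $ck\xi^{-p}$ such cubes. Outside them,

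$$\int_{\Omega_0^c}|Au_i|^2\le\big(\xi2^{-J(\alpha-d/p)}\big)^{2-p}\|Au_i\|_p^p\le c\delta^2\rho^2. \tag{6.1}$$

For a large integer $L$, put $\ell_L=2^{L(2+\alpha)-J}$ and

$$\chi_L(x)=\min\{1,(2-\operatorname{dist}(x,\Omega_0)/\ell_L)_+\},\qquad \Pi_Lf=\sum_{j(I)>J-L}\chi_L(x_I)\theta_I\psi_I .$$

If $\Omega_0$ is empty, take $\chi_L=0$. The wavelets occurring in $\Pi_Lf$, and their cubes, lie in

$$\Omega_L=\{x:\operatorname{dist}(x,\Omega_0)\le3\ell_L\}.$$

This set is covered by $m_L$ cubes of level $J$, where $m_L\ge1$ depends on $k,\delta,L$ but not on $n$ or on the functions. All values of $L$ used below are bounded in terms of $k$ and $\delta$. We may therefore assume $J-L\ge j_0$.

### 6.2. Equalizing the samples

Suppose that $2^{-L}+2^{-L\alpha}\le\delta$ and

$$\tau\le2^{-L}m_L^{1/2-1/p}. \tag{6.2}$$

Hölder's inequality and (2.3) give

$$\|u_i\|_{L^p(\Omega_L)}\le c2^{-J\alpha},\qquad |S(\chi_Lu_i)|_p\le c2^{-L}2^{-J\alpha}. \tag{6.3}$$

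Let $\phi_l$ be the scaling functions of $V_{J-L}$, and choose $x_l$ in the support of $\phi_l$. Define

$$u_i^0=\sum_l\chi_L(x_l)\langle u_i,\phi_l\rangle\phi_l,\qquad \tilde u_i=u_i^0+\Pi_Lu_i .$$

By (2.2) and (6.3), $\|u_i^0\|_F\le c2^{-L\alpha}$.

Compare $\tilde u_i$ with $\chi_Lu_i$ term by term, expanding $u_i$ in the $\phi_l$ and the finer wavelets. Only terms supported in $\Omega_L$ contribute. On the support of each, $\chi_L$ differs from the weight given to that term by at most $c2^{L-J}/\ell_L=c2^{-L(1+\alpha)}$. So Lemma 2.1(a) and (6.3) give

$$[\tilde u_i-\chi_Lu_i]\le c2^{-L(1+\alpha)}\big(2^{-J\alpha}+2^{-(J-L)\alpha}\big)\le c2^{-L}2^{-J\alpha}. \tag{6.4}$$

In particular, $|S\tilde u_i|_p\le c2^{-L}2^{-J\alpha}$. Now set

$$v_i=\Pi_Lf_i+u_i^0-HS\tilde u_i .$$

Since $\Pi_L$ vanishes on $V_{j_0}$, we have $v_i-v_1=\tilde u_i-HS\tilde u_i$. This function has zero samples. Lemma 2.1(c) gives

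$$\|v_i-\Pi_Lf_i\|_F\le c\delta. \tag{6.5}$$

Finally,

$$\|v_i-v_1-u_i\|_2\le\|(1-\chi_L)u_i\|_2+\|\tilde u_i-\chi_Lu_i\|_2+\|HS\tilde u_i\|_2\le c\delta\rho .$$

The first term is bounded by (6.1) and (2.3), the second by (6.4), and the third by Lemma 2.1(c). This proves (a).

By (6.5), it remains to prove (b) and (c) with $\Pi_Lf_i$ in place of $v_i$, for a suitable $L$.

### 6.3. Splitting the wavelet norms

Fix any $L$ allowed above, and let $\tau$ satisfy (6.2). Let $w\in V_{j_0}$ have $\|w\|_F\le1$, and let $g$ be a multiple of $\Pi_Lf_i$.

In the Besov case, $w$ and $g$ occupy different levels. Hence $\|w+g\|_F=\|w\|_F\oplus\|g\|_F$.

In the Triebel case, $\Sigma_{w+g}=\Sigma_w$ off $\Omega_L$, while $\Sigma_g\le\Sigma_{w+g}\le\Sigma_g+\Sigma_w$ on $\Omega_L$. The function $\Sigma_w$ is constant on cubes of level $j_0$. Therefore

$$\big|\,\|w+g\|_F-\|w\|_F\oplus\|g\|_F\big|\le\|\Sigma_w\|_{L^p(\Omega_L)}\le(m_L2^{-(J-j_0)d})^{1/p}.$$

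This is at most $\delta$ when $J-j_0$ is large.

Shrinking coefficients does not increase either norm. So $\|f_i^\flat+\Pi_Lf_i\|_F\le1$, which gives (b). For (c), take $u=w$.

### 6.4. Splitting the Sobolev norm

Here shrinking coefficients can increase the norm, so $L$ must be chosen to suit the functions.

Let $L'>L$ and $f'\in\mathcal F$. On a neighborhood of $\Omega_L$ we have $f'-\Pi_{L'}f'=P_{J-L'}f'$. By (2.1), the derivatives of order $\alpha$ of this last function are bounded by $c2^{(J-L')d/p}$. Their $L^p(\Omega_L)$ norms are thus at most $c(m_L2^{-L'd})^{1/p}$.

Starting from an allowed $L_1$, choose $L_1<L_2<\cdots$ so that this bound is at most $\delta$ whenever $L=L_l$ and $L'\ge L_{l+1}$. The function $\Pi_Lf$ is supported in $\Omega_L$ and is annihilated by $\pi$. For such $L,L'$, for $f,f'\in\mathcal F$, and for $a,b\in[0,1]$, it follows that

$$\Big|\,\|a(f'-\Pi_{L'}f')+b\Pi_Lf\|_F-\big(a\|f'-\Pi_{L'}f'\|_F\big)\oplus\big(b\|\Pi_Lf\|_F\big)\Big|\le c\delta. \tag{6.6}$$

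The operators $\Delta_l=\Pi_{L_{l+1}}-\Pi_{L_l}$ multiply coefficients by nonnegative weights whose sum over $l$ is at most one. With $q=2$, this gives $\sum_l\Sigma_{\Delta_lf}^2\le\Sigma_f^2$. The reverse Minkowski inequality in $L^{p/2}$, and the equivalence of norms, then give

$$\sum_l\|\Delta_lf\|_F^2\le c\qquad(f\in\mathcal F). \tag{6.7}$$

So some $l\le l^*=\lceil ck/\delta^2\rceil$ has $\|\Delta_lf_i\|_F\le\delta$ for all $i$. Take $L=L_l$, having fixed $\tau$ in advance to satisfy (6.2) for each of $L_1,\dots,L_{l^*}$. By (6.6),

$$\|f_i-\Pi_{L_{l+1}}f_i\|_F\oplus\|\Pi_Lf_i\|_F\le\|f_i-\Delta_lf_i\|_F+c\delta\le1+c\delta .$$

The first function on the left has projection $f_i^\flat$ on $V_{j_0}$. This proves (b).

For (c), let $w=(f')^\flat$ with $f'\in\mathcal F$. By (6.7), some $l'\in(l^*,2l^*]$ has $\|\Delta_{l'}f'\|_F\le\delta$. Put $u=f'-\Pi_{L_{l'+1}}f'$. Then $u^\flat=w$, and the preceding argument gives $\|u\|_F\le1+c\delta$. One more application of (6.6) gives (c). This completes the proof of Theorem 2.5.

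## 7. The Critical Sampling Rate

### 7.1. Proof of Corollary 1.3

(a) Let $a\oplus b=1$ with $b>0$. Take a prior on $a\mathcal F$ whose Bayes risk is within $\epsilon^2$ of $M(\epsilon,a)$. Cut the cube into $1/t$ slabs of dyadic width $t$.

Only $O(1)$ coefficients have cubes that are not contained in one slab, and each contributes at most $\epsilon^2$ to the Bayes risk. For some slab, the coefficients inside it contribute at most $c_1tN\epsilon^2$. Set to zero all coefficients whose cubes meet the interior of this slab. The Bayes risk of the remaining coefficients does not decrease.

Inside the slab, put independent random signs times $\epsilon$ at level $j_*+K_0$. They contribute at least $c_2t2^{K_0d}N\epsilon^2$. Fix $K_0$ with $c_22^{K_0d}\ge c_1+1$. The new prior has Bayes risk at least

$$M(\epsilon,a)+tN\epsilon^2-O(\epsilon^2).$$

By (2.1), the added function has norm $\beta$ with $\beta^p\le c_3t$, where we may take $c_3\ge1$. With $s=\min(p,\kappa)$, the total norm is at most $(a^s+\beta^s)^{1/s}$. In the Besov case this holds because the coefficients are disjoint, and in the Triebel case because their cubes are.

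The total norm is at most one if $\beta^p\le b^2/2$. For $\kappa\le p$ this is because $\beta\le b$. For $p<\kappa\le2$ it is because $1-a^p\ge(p/\kappa)b^\kappa\ge b^2/2$. Choosing $t\in(b^2/(4c_3),b^2/(2c_3)]$, we obtain

$$M(\epsilon)\ge M(\epsilon,a)+b^2N\epsilon^2/(4c_3)-O(\epsilon^2),$$

uniformly for $b$ bounded away from zero.

If $n\ge C_1\epsilon^{-2\gamma}$ with $C_1$ large, then $R_n\le N\epsilon^2/(4c_3)$. Values $b\le b_0$ contribute at most $M(\epsilon)+b_0^2R_n$ to the supremum in (1.4). Letting $b_0\to0$ shows that $M^*\sim M(\epsilon)$.

(b) By (2.4), $M(\epsilon,a)\ge a^2M(\epsilon)$ for $a\le1$. Put $s=\kappa/(\kappa-2)$, read as 1 if $\kappa=\infty$. Hölder duality gives

$$(M(\epsilon)^s+R_n^s)^{1/s}\le M^*\le M(\epsilon)+R_n .$$

Both assertions follow from (1.3) and (1.4).

### 7.2. Total variation and monotone classes

We prove (1.4), with $\kappa=1$, for these two classes. The order $M(\epsilon)\asymp\epsilon^{4/3}$ is classical (Nemirovskii, Polyak and Tsybakov (1985); Donoho and Johnstone (1998)). So (2.4) and (2.5) hold.

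Put $t_0=0$ and $\theta_i=f(t_i)$, and let $s_i$ be the variation of $f$ on $[t_{i-1},t_i]$. On this cell,

$$|f(t)-(\theta_{i-1}+\theta_i)/2|\le s_i/2. \tag{7.1}$$

Since $\sum s_i\le1$, it follows that $R_n\le1/(4n)$. The functions $v_1=1_{(t_{n-1},1]}$ and $v_2=1_{\{1\}}$ have equal samples and $\operatorname{sd}^2=1/(4n)$. So equality holds.

Let $M^\circ(a)\le M(\epsilon,a)$ be the minimax risk over the members of $a\mathcal F$ that are constant on each $(t_{i-1},t_i]$. For these functions, sampled data and white noise are equivalent. Both the samples and the cell averages of any $f\in a\mathcal F$ define such a step function, within $n^{-1/2}$ of $f$. Hence $\tilde M\sim M(\epsilon)$ if $R_n=o(M(\epsilon))$.

The case $R_n/M(\epsilon)\to\infty$ reduces to the remaining one as after (2.6). So assume $1/n\asymp\epsilon^{4/3}$. Then $\sigma\asymp n^{-1/4}$.

*Lower bound.* Adding $bv_1$ or $bv_2$ at random to a step function shows that $\tilde M\ge M^\circ(a)+b^2R_n$ whenever $a+b\le1$.

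To compare $M^\circ$ with $M$, expand $f$ minus its cell averages in the Haar bases of the cells. Generation $l\ge0$ has $n2^l$ coefficients, with $\ell^1$ norm at most $(n2^l)^{-1/2}$. Lemma 2.2(d), with $\lambda_l=(n2^l)^{-2}$, bounds the capacity by $O(\epsilon^{-1}n^{-1/2}\log n)$. By Lemma 2.2(c), $M(\epsilon,a)\le M^\circ(a)+o(1/n)$.

*Upper bound.* Given estimates $\hat\theta_i$, move each to the nearest point of $[y_i-n^{-1/8},y_i+n^{-1/8}]$. Outside an event of probability $O(n\exp(-n^{1/4}/c))$, no error increases and every error is at most $2n^{-1/8}$. Estimate $f$ on cell $i$ by $(\hat\theta_{i-1}+\hat\theta_i)/2$, with $\hat\theta_0=0$. Expand the square using (7.1). Since $\sum s_i\le1$, the cross term is $O(n^{-9/8})$. In terms of the original estimates, the risk is therefore at most

$$E|\hat\theta-\theta|_2^2+R_n\sum s_i^2+o(1/n). \tag{7.2}$$

By the minimax theorem, it suffices to bound the Bayes value of (7.2) uniformly over finitely supported priors. Fix $\xi>0$. Let $U$ list the cells with $s_i>\xi$, together with their values of $s_i$ and $\theta_i-\theta_{i-1}$, rounded toward zero to multiples of $1/n$. The entropy of $U$ is $O(\log n)$.

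Let $b$ be the sum of the listed, rounded $s_i$. Subtracting the listed jumps from $\theta$ leaves a sequence of variation at most $1-b+1/(\xi n)$, and it is nondecreasing if $\theta$ was. Also $\sum s_i^2\le b^2+\xi+o(1)$. So, given $U$, the Bayes value at noise level $\epsilon\sqrt{1+\xi}$ is at most

$$(1+\xi)M(\epsilon,1-b)+(b^2+\xi)R_n+o(1/n).$$

By Lemma 2.2(b), removing $U$ and returning to level $\epsilon$ costs $O(\epsilon^2\log n)=o(1/n)$. Letting $\xi\to0$ proves (1.4).

### 7.3. Completion of the proof of Theorem 1.4

It remains to show that $M(\epsilon)/\epsilon^{2r}$ converges, and to evaluate (1.4).

In the Sobolev case, replace $\mathcal F$ by the class with $\|f^{(\alpha)}\|_p\le1$ and $f^{(i)}(0)=0$ for $i<\alpha$. The two classes have the same projection orthogonal to the polynomials of degree less than $\alpha$. Their projections on those polynomials are bounded, and so have capacity $O(\log(1/\epsilon))$. By Lemma 2.2(c), the two white noise risks are asymptotically equal.

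For each of the three classes, rescaling now gives $M(\epsilon)=\epsilon^2\mu(L)$, with $L=\epsilon^{-2/(2\alpha+1)}$. Here $\mu(L)\asymp L$ is the minimax risk on $[0,L]$ at unit noise level. The constraint is that $\int|f^{(\alpha)}|^p$, or the variation, is at most $L$.

Let $L^2\le L'\le L^4$. On $\lfloor L'/L\rfloor$ consecutive blocks of length $L$, draw $f^{(\alpha)}$, or the increments of $f$, independently. Use a prior that is nearly least favorable at noise level $(1+\delta)^{-1/2}$, where $\delta=L^{-1/2}$. On the leftover interval, take them to be zero.

To bound the risk on one block, reveal the draws on all the others. The data outside that block then amount to a Gaussian observation of a polynomial of degree less than $\alpha$ and norm at most $L^c$. This carries information $O(\log L)$. By Lemma 2.2(b) and (2.4), the block contributes at least $\mu(L)-c\sqrt L\log L$. Thus

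$$\frac{\mu(L')}{L'}\ge\frac{\mu(L)}L-\frac{c\log L}{\sqrt L}.$$

Every length beyond $L^2$ is reached from some $L'\in[L^2,L^4]$ by repeated squaring, and the errors along the way sum to $O(L^{-1/2}\log L)$. So the lower limit of $\mu(L)/L$ is at least its upper limit, and the limit exists.

It follows that $M(\epsilon,a)/M(\epsilon)\to a^{2/(2\alpha+1)}$, uniformly on $[0,1]$ by (2.5). Substituting in (1.4) gives the formula for $\Psi$.

We have $\Psi(x)=1$ exactly when

$$x\le x_*=\inf_{0<b\le1}\frac{1-(1-b^p)^{2/(p(2\alpha+1))}}{b^2}.$$

The ratio tends to infinity as $b\to0$, because $p<2$. It equals 1 at $b=1$ and is smaller just to the left, because the outer exponent is less than one. Hence $0<x_*<1$.

For $\alpha=p=1$, put $u=(1-b)^{1/3}$. The ratio becomes $(1-u^2)/(1-u^3)^2$, and its minimum occurs where $2u^2+2u=1$. This gives $u=(\sqrt3-1)/2$, $b=(9-3\sqrt3)/4$ and $x_*=(12+8\sqrt3)/27$, as claimed.
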